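# Federated Learning in Large-Scale Cellular Networks: A Short Proof of a Corrected Spatial Convergence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li, Lau, Gong and Huang bounded the spatially averaged convergence rate of *federated edge learning* (FEEL) with Poisson distributed devices. We give a short proof of their main theorem, on digital transmission with low mobility, after restoring a missing factor of twice the smoothness constant. Without this factor the theorem is false. The proof needs neither the distribution nor the conditional inverse moment of the number of successful devices. One inequality for its generating function suffices, and the resulting noise term is elementary and smaller than the original one. The argument covers the Poisson law used by those authors at every decoding threshold. It also covers the exact *signal-to-interference ratio* (SIR) model, where that law fails, at thresholds of at least 0 dB. A counterexample shows that some restriction is necessary in the exact model. The companion bounds for high mobility and analog transmission, with the same correction, follow from the same descent lemma.

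## I. Introduction

In FEEL, a base station trains a model by averaging stochastic gradients uploaded by nearby devices. In a large network, interference decides which uploads are decoded. The batch size is therefore a random variable determined by the network geometry.

Stochastic geometry has been used to study scheduling [2] and unreliable uploads [3] in this setting. Lin *et al.* [1] used it to bound the convergence rate in a typical cell. Let $K$ be the number of successful devices, $\bar K$ its mean, and $\bar g_0$ the squared gradient norm averaged over $N$ rounds. Let $\Delta$ be the initial optimality gap and $\sigma^2$ the local gradient variance. Their main theorem [1, Thm. 1] states that

$$
\mathsf E[\bar g_0\mid K>0]\le\frac{\Delta+\sigma^2\phi(\bar K)}{\sqrt N},
\qquad
\phi(x)=\frac{\mathrm{Ei}(x)-\log x-\gamma}{e^x-1}, \tag{1}
$$

where $\mathrm{Ei}$ is the exponential integral and $\gamma$ is Euler's constant.

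The only earlier proof known to us is the one in [1]. It identifies the law of $K$ as Poisson, takes a fixed-cell bound from [4], and evaluates $\mathsf E[1/K\mid K>0]$ by a formula from [5]. Two points need repair. First, $\Delta$ must be multiplied by $2L_0$, where $L_0$ is the smoothness constant. This factor appears in the calculation of [1, App. B] and is then dropped. Second, the Poisson law treats decoding events as independent. Under the SIR rule they are dependent, and $K$ is bounded [6].

Our approach is to avoid the law of $K$. We prove a fixed-cell bound with $1/(K+1)$ in place of $1/K$. This quantity is largest in an empty cell, so the conditioning on $K>0$ can be discarded, leaving the integral of an exponential. Under the smoothness and noise assumptions of Section II, the results are as follows.

- **Digital transmission.** Inequality (1) holds with $2L_0\Delta$ in place of $\Delta$, even when $\phi(\bar K)$ is lowered to $(1-e^{-\bar K})/\bar K$. We prove this for the Poisson law of [1] at every threshold $\theta>0$, and for the exact SIR model when $\theta\ge1$. In the same cases, the corrected high-mobility bound [1, Thm. 2] follows when empty rounds are rare.
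- **Analog transmission.** The bound [1, Thm. 3] holds with the same correction and with half of its interference term.
- **Limits.** The factor $2L_0$ cannot be reduced. In the exact SIR model with one sub-carrier, even the corrected form of (1) can fail for small $\theta$.

The ingredients have known sources. Telescoping the expected descent is the method of Ghadimi and Lan [7], also used in [4]. The inequality $\|\nabla F\|^2\le2L_0(F-F^*)$ is classical. It is used at the last iterate to sharpen gradient-descent bounds in [8], and we use it at every iterate. Comparing $1/K$ with $2/(K+1)$ is a standard step [9, Lemma 4.1], as is integrating a generating function to obtain an inverse moment [5]. The Rayleigh success probability, and the uniqueness of a decodable signal above 0 dB, are familiar from coverage analysis [10].

Section II gives the models. Sections III and IV treat digital and analog transmission, Section V gives the counterexamples, and Section VI concludes. Appendix A contains the whole proof of the main theorem.

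## II. Models and Metrics

### A. Network Topology Model

Devices form a *Poisson point process* (PPP) of density $\lambda_{\rm d}$ in the plane. The typical base station is at the origin. As in [1], learning uses the devices in the disk $\mathcal D_0$ of radius $R$ inscribed in its cell.

We use the standard facts that independent marking, thinning and mapping preserve the Poisson property. We also use the Mecke formula and the generating functional [11]. For a PPP $\Phi$ with intensity measure $\Lambda$, and for $h\ge0$ and $0\le f\le1$, these are

$$
\mathsf E\sum_{X\in\Phi}h(X,\Phi\setminus\{X\})=\int\mathsf E\,h(x,\Phi)\,\Lambda(dx),
\qquad
\mathsf E\prod_{X\in\Phi}f(X)=e^{-\int(1-f)\,d\Lambda}. \tag{2}
$$

### B. Federated Learning Model

Training starts from a fixed model $w^{(0)}$. In round $n$, the server forms the average $\bar g^{(n)}$ of the local gradients of the active devices and sets $w^{(n+1)}=w^{(n)}-\mu\bar g^{(n)}$. If no device is active, the model is unchanged.

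As in [1], *low mobility* means that the active set is the same in every round. *High mobility* means that the network is redrawn independently in each round.

**Assumption 1** (Lower Bound). The loss satisfies $F\ge F^*$. We write $\Delta=F(w^{(0)})-F^*$.

**Assumption 2** (Smoothness). For some $L_0>0$ and all $w,u$,

$$
F(w+u)\le F(w)+\nabla F(w)^Tu+\tfrac{L_0}{2}\|u\|^2 .
$$

**Assumption 3** (Variance Bound). Given the network realization and the earlier rounds, the errors of the local gradients relative to $\nabla F(w^{(n)})$ have mean zero, are pairwise uncorrelated, and have mean squared norm at most $\sigma^2$.

Assumption 2 follows from the coordinatewise condition in [1]. The conditioning and the absence of correlation in Assumption 3 are implicit in [1], whose Lemmas 3 and 4 use them.

### C. Uplink Transmission Models

The channel gain of device $X$ is $G_X|X|^{-\alpha}$. Here $\alpha>2$, and the $G_X$ are independent unit-mean exponential variables. There are $M$ sub-carriers.

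*1) Digital Transmission:* Devices use equal powers and choose sub-carriers independently and uniformly. The SIR of a device is its gain divided by the total gain of all other devices on its sub-carrier. Let $q(x)$ be the probability that a device added at $x$ has SIR at least $\theta$. We distinguish two models for the active set.

- In the *SIR model*, $X\in\mathcal D_0$ is active when its SIR is at least $\theta$.
- In the *independent-outage model*, each $X\in\mathcal D_0$ is active independently with probability $q(X)$.

In both, $K$ is the number of active devices. The second model gives exactly the Poisson law on which the analysis in [1] rests.

*2) Analog Transmission:* A device in $\mathcal D_0$ is active when $G_X\ge g_{\rm th}>0$, which has probability $p_{\rm a}=e^{-g_{\rm th}}$. It then transmits with power $\eta|X|^\alpha/G_X$, and otherwise it is silent. The constant $\eta$ makes the mean power equal to $P$. The averaged gradient is received with the additional error

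$$
\frac{\tilde\sigma}{K\sqrt\eta}\,\mathbf I_0,
\qquad
\mathbf I_0=\sum_{X}\sqrt{PG_X}\,|X|^{-\alpha/2}\,\mathbf s_X . \tag{3}
$$

Here $\tilde\sigma$ is the gradient normalization constant, and the sum is over a PPP of density $\lambda_{\rm d}/M$ outside the cell.

Under the conditioning of Assumption 3, the symbols $\mathbf s_X$ are centered and are uncorrelated with each other and with the gradient errors. They satisfy $\mathsf E\|\mathbf s_X\|^2=1$, as in the calculation of [1, App. C]. If instead every coordinate has unit variance, the constant $C$ in Theorem 3 is multiplied by the model dimension.

### D. Learning Performance Metric

Let $\mathcal J\subseteq\{0,\dots,N-1\}$ be the set of rounds with an active device, and let $N_{\rm e}=|\mathcal J|$. For $N_{\rm e}\ge1$, put

$$
\bar g_0=\frac1{N_{\rm e}}\sum_{n\in\mathcal J}\|\nabla F(w^{(n)})\|^2 .
$$

The *spatial convergence rate* is $\mathsf E[\bar g_0\mid N_{\rm e}\ge1]$, where the expectation covers both the network and the training noise. With low mobility it equals $\mathsf E[\bar g_0\mid K>0]$.

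Our bounds use the decreasing function

$$
\psi(x)=\int_0^1e^{-x(1-z)}\,dz=\frac{1-e^{-x}}{x}.
$$

For comparison with [1], the standard series of $\mathrm{Ei}$ [12, Eq. 5.1.10] gives

$$
(e^x-1)\,\phi(x)=\sum_{j\ge1}\frac{x^j}{j\,j!}=\int_0^xe^u\psi(u)\,du\ \ge\ (e^x-1)\,\psi(x). \tag{4}
$$

## III. Spatial Convergence for Digital Transmission

### A. Analysis with Low Mobility

The first lemma is all that we need to know about the network.

**Lemma 1** (Successful Devices). *In both digital models, $K$ has mean*

$$
\bar K=\frac{\pi\lambda_{\rm d}}{a}\bigl(1-e^{-aR^2}\bigr),
\qquad
a=\frac{2\pi\lambda_{\rm d}\,\theta^{2/\alpha}}{\alpha M}\,\mathcal B\!\left(\tfrac2\alpha,1-\tfrac2\alpha\right), \tag{5}
$$

*where $\mathcal B$ is the beta function. In the independent-outage model, and in the SIR model with $\theta\ge1$,*

$$
\mathsf E\,z^K\le e^{-\bar K(1-z)},\qquad 0\le z\le1. \tag{6}
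$$

The mean (5) is the same as in [1]. The second lemma concerns learning alone.

**Lemma 2** (Fixed-Cell Convergence). *Let Assumptions 1 and 2 hold. Let $0<s\le1$ and $\rho=2s-s^2$. Suppose that, for $0\le n<T$,*

$$
w^{(n+1)}=w^{(n)}-\frac{s}{L_0}\bigl(\nabla F(w^{(n)})+e^{(n)}\bigr),
\qquad
\mathsf E[e^{(n)}\mid w^{(n)}]=0,
\qquad
\mathsf E\|e^{(n)}\|^2\le v .
$$

*Then*

$$
\frac1T\sum_{n<T}\mathsf E\|\nabla F(w^{(n)})\|^2\le\frac{2L_0\Delta}{\rho T}+\frac{s^2v}{\rho+1/T}. \tag{7}
$$

*For $s=1/\sqrt T$, the right side is at most $(2L_0\Delta+v/2)/\sqrt T$.*

With $K\ge1$ devices we have $v=\sigma^2/K$, so $v/2\le\sigma^2/(K+1)$. Averaging this by means of (6) gives the main result.

**Theorem 1** (Digital Transmission, Low Mobility). *Let Assumptions 1–3 hold and let $\mu=1/(L_0\sqrt N)$. In the independent-outage model with any $\theta>0$, and in the SIR model with $\theta\ge1$,*

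$$
\mathsf E[\bar g_0\mid K>0]
\le\frac{2L_0\Delta+\sigma^2\psi(\bar K)}{\sqrt N}
\le\frac{2L_0\Delta+\sigma^2\phi(\bar K)}{\sqrt N}. \tag{8}
$$

*Proof:* See Appendix A, which also proves both lemmas.

For $L_0\le1/2$, this implies (1) exactly as printed. For every larger $L_0$, (1) has a counterexample (Proposition 1).

**Remark 1** (Comparison of Proofs). The original argument needs every probability $\Pr(K=j)$, the normalization by $\Pr(K>0)$, and the inverse moment of the truncated law. Here these are replaced by the single line (13), at the cost of a short induction in the descent argument. The exponential integral enters only in the comparison (4). Since no exact law is needed, the proof also applies to the dependent decoding events at $\theta\ge1$, where the original argument does not.

**Remark 2** (Thresholds Below 0 dB). In the SIR model, lowering $\theta$ can only increase $K$. Hence (6) and (8) remain true for $\theta<1$ if $\bar K$ is replaced by its value at $\theta=1$.

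### B. Analysis with High Mobility

Write $p=\Pr(K=0)$ for the probability of an empty round. Lemma 2 applies directly to the non-empty rounds, so no second descent analysis is needed.

**Theorem 2** (Digital Transmission, High Mobility). *Let Assumptions 1–3 hold, and consider the independent-outage model or the SIR model with $\theta\ge1$. Fix $N\ge2$ and take $\mu=s/L_0$, where $s^2=\mathsf E[1/N_{\rm e}\mid N_{\rm e}\ge1]$. For all $p$ below a positive constant depending only on $N$,*

$$
\mathsf E[\bar g_0\mid N_{\rm e}\ge1]\le s\bigl[2L_0\Delta+\sigma^2\psi(\bar K)\bigr],
\qquad
s=\sqrt{\frac1N+\frac p{N-1}}+O(p^2). \tag{9}
$$

*Proof:* See Appendix B.

Since $\psi\le\phi$, this gives [1, Thm. 2] with the factor $2L_0$ restored.

## IV. Spatial Convergence for Analog Transmission

Here activation depends only on a device's own fading. Thus $K$ is exactly Poisson, with mean $\bar K'=\pi R^2\lambda_{\rm d}p_{\rm a}$. Interference changes only the value of $v$ in Lemma 2.

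**Theorem 3** (Analog Transmission, Low Mobility). *Let Assumptions 1–3 hold and let $\mu=1/(L_0\sqrt N)$. In the analog model of Section II-C,*

$$
\mathsf E[\bar g_0\mid K>0]\le\frac1{\sqrt N}\left[2L_0\Delta+\sigma^2\psi(\bar K')+\frac C2\left(\phi(\bar K')-\frac{\bar K'}{e^{\bar K'}-1}\right)\right], \tag{10}
$$

*where*

$$
C=\frac{16\tilde\sigma^2\,(-\mathrm{Ei}(-g_{\rm th}))}{p_{\rm a}(\alpha^2-4)M}.
$$

*Proof:* See Appendix C.

Replacing $\psi$ by $\phi$ and $C/2$ by $C$ weakens (10) to [1, Thm. 3] with the factor $2L_0$ restored.

## V. Counterexamples

The next result shows that the correction in Theorem 1 is necessary, and that its restriction on the SIR model cannot simply be deleted.

**Proposition 1** (Limits of the Bound).

*(a) The factor $2L_0$ in (8) cannot be replaced by a smaller factor independent of $N$. In particular, (1) has a counterexample for every $L_0>1/2$.*

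*(b) Consider the SIR model with low mobility, $M=1$, $N=2$ and $\mu=1/(L_0\sqrt2)$. There is a task satisfying Assumptions 1–3, with $\Delta=0$, for which*

$$
\sup_{\theta,R>0}\ \frac{\mathsf E[\bar g_0\mid K>0]}{\sigma^2\phi(\bar K)}=\infty .
$$

*Proof:* See Appendix D.

## VI. Concluding Remarks

The corrected main theorem of [1] follows from one descent lemma and one generating-function inequality. The same proof applies to any rule for selecting active devices that satisfies (6) and Assumption 3. One case remains unsettled here: whether the corrected form of (1) holds in the exact SIR model when $\theta<1$ and $M\ge2$. For that case we have only the bound in Remark 2.

## Appendix A: Proof of Theorem 1

*Proof of Lemma 1.* Let $Y$ range over the other devices on the sub-carrier of a device at $x$. They form a PPP of density $\lambda_{\rm d}/M$. Averaging over the exponential gains and using (2),

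$$
q(x)=\mathsf E\prod_Y\frac1{1+\theta|x|^\alpha|Y|^{-\alpha}}
=\exp\left(-\frac{\lambda_{\rm d}}M\int_{\mathbb R^2}\frac{dy}{1+|y|^\alpha/(\theta|x|^\alpha)}\right)
=e^{-a|x|^2}.
$$

The last step is the substitution $u=|y|^\alpha/(\theta|x|^\alpha)$. In either model, the Mecke formula gives $\bar K=\lambda_{\rm d}\int_{\mathcal D_0}q(x)\,dx$, which is (5).

With independent outages, the generating functional gives equality in (6). In the SIR model with $\theta\ge1$, two devices on one sub-carrier cannot both succeed, since each would be strictly stronger than the other. The sub-carriers carry independent, identically distributed processes. Hence

$$
\mathsf E\,z^K=\bigl(1-(1-z)\bar K/M\bigr)^M\le e^{-\bar K(1-z)}. \qquad\blacksquare
$$

*Proof of Lemma 2.* Put

$$
g_n=\mathsf E\|\nabla F(w^{(n)})\|^2,\qquad
d_n=2L_0\,\mathsf E[F(w^{(n)})-F^*],\qquad
t=\frac{s^2v}{\rho+1/T}.
$$

Assumption 2 with $u=-\nabla F(w)/L_0$, together with $F\ge F^*$, gives $g_n\le d_n$. Assumption 2 applied to the actual update gives

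$$
d_{n+1}\le d_n-2sg_n+s^2(g_n+v)=d_n-\rho(g_n-t)+t/T. \tag{11}
$$

In particular, all these quantities are finite. Let $U_n=\sum_{i<n}(g_i-t)$. Summing (11) yields, for $n<T$,

$$
g_n\le d_n\le d_0-\rho U_n+t,
\qquad\text{so}\qquad
U_{n+1}\le(1-\rho)U_n+d_0. \tag{12}
$$

Since $U_0=0$ and $0<\rho\le1$, induction gives $U_T\le d_0/\rho$, which is (7). For $s=1/\sqrt T$, use $\rho\ge s$ and $\rho+1/T=2s$. $\blacksquare$

*Proof of the theorem.* Condition on $K=k\ge1$. By Assumption 3, the averaged gradient error is conditionally centered and has mean squared norm at most $\sigma^2/k$. Lemma 2 and $2k\ge k+1$ give

$$
\mathsf E[\bar g_0\mid K=k]\le\frac1{\sqrt N}\left[2L_0\Delta+\frac{\sigma^2}{k+1}\right].
$$

The event $K>0$ excludes only the largest value of $1/(K+1)$. Therefore, by (6),

$$
\mathsf E\!\left[\frac1{K+1}\,\middle|\,K>0\right]\le\mathsf E\frac1{K+1}=\int_0^1\mathsf E\,z^K\,dz\le\psi(\bar K). \tag{13}
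$$

This proves the first inequality in (8). The second is (4). $\blacksquare$

## Appendix B: Proof of Theorem 2

The variable $N_{\rm e}$ equals $N$ with probability $1-Np+O(p^2)$ and equals $N-1$ with probability $Np+O(p^2)$. All other values have total probability $O(p^2)$. Thus $s^2=1/N+p/(N-1)+O(p^2)$, which gives the expansion in (9).

Let $m=\mathsf E[1/(K+1)\mid K>0]$. Since $m\le1/2$, (13) gives

$$
(1+p)m\le(1-p)m+p=\mathsf E\frac1{K+1}\le\psi(\bar K). \tag{14}
$$

Condition on a non-empty set $\mathcal J$. The model moves only in these rounds, and in each of them the device count has the law of $K$ given $K>0$. So Lemma 2 applies with $T=N_{\rm e}$ and $v=2\sigma^2m$.

Use $\rho\ge s$ in the first term of (7) and $T\le N$ in the second. Averaging over $\mathcal J$ then gives

$$
\mathsf E[\bar g_0\mid N_{\rm e}\ge1]\le s\left[2L_0\Delta+\frac{\sigma^2m}{1-\epsilon}\right],
\qquad
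\epsilon=\frac{s^2-1/N}{2s}=\frac{\sqrt N}{2(N-1)}\,p+O(p^2).
$$

For $N\ge2$, the coefficient of $p$ is less than one. Hence $1/(1-\epsilon)\le1+p$ for small $p$, and (14) completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 3

The interference and power calculations follow [1]. The interferers lie outside $\mathcal D_0$ and are independent of $K$. By (2) and the power constraint,

$$
\mathsf E\bigl[\|\mathbf I_0\|^2\mid K\bigr]\le\frac{\lambda_{\rm d}P}{M}\int_{|x|>R}|x|^{-\alpha}dx=\frac{2\pi\lambda_{\rm d}PR^{2-\alpha}}{(\alpha-2)M},
$$

$$
\frac P\eta=\int_{g_{\rm th}}^\infty\frac{e^{-g}}g\,dg\int_0^Rr^\alpha\frac{2r}{R^2}\,dr=\frac{2R^\alpha\,(-\mathrm{Ei}(-g_{\rm th}))}{\alpha+2}.
$$

In view of (3), given $K=k\ge1$, Lemma 2 applies with $v=\sigma^2/k+C\bar K'/(4k^2)$. Since $2k\ge k+1$,

$$
\frac v2\le\frac{\sigma^2}{k+1}+\frac C2\cdot\frac{\bar K'}{(k+1)^2}.
$$

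The first term is averaged by (13), with $\bar K'$ in place of $\bar K$. For the second, put $x=\bar K'$ and use (4):

$$
\mathsf E\!\left[\frac{x}{(K+1)^2}\,\middle|\,K>0\right]
=\frac1{e^x-1}\sum_{k\ge1}\frac{x^{k+1}}{(k+1)\,(k+1)!}
=\phi(x)-\frac x{e^x-1}.
$$

This proves (10). $\blacksquare$

## Appendix D: Proof of Proposition 1

Take $F(w)=L_0w^2/2$ on the real line, with $F^*=0$.

(a) Let $\sigma=0$, $N=1$ and $w^{(0)}\ne0$. Then $\bar g_0=|F'(w^{(0)})|^2=2L_0\Delta$.

(b) Let $w^{(0)}=0$, and let the local errors be independent and uniform on $\{-\sigma,\sigma\}$, with $\sigma>0$. Given $K>0$, the first gradient is zero and the second has mean square $\sigma^2/(2K)$. Hence

$$
\mathsf E[\bar g_0\mid K>0]=\tfrac14\sigma^2\,\mathsf E[1/K\mid K>0].
$$

Fix $\lambda_{\rm d}$ and $\alpha$, let $\theta\to0$, and choose $R$ so that $aR^2=1$. Put $b=\theta^{-2/\alpha}$. Then $R\to\infty$, and by (5) the mean $\bar K$ is a constant multiple of $b$. By (4) and l'Hôpital's rule, $x\phi(x)\to1$ as $x\to\infty$. It therefore suffices to show that $b\,\mathsf E[1/K\mid K>0]\to\infty$.

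Use the same locations and gains for all $\theta$. By the mapping theorem (compare [6, Lemma 1]), the numbers $\xi_X=(G_X|X|^{-\alpha})^{-2/\alpha}$ form a PPP on $(0,\infty)$ of constant rate $\kappa=\pi\lambda_{\rm d}\Gamma(1+2/\alpha)$. Its smallest point $\xi_*$ is exponentially distributed and belongs to the strongest device.

Since $\alpha>2$, the interference is almost surely finite, so this device has positive SIR. It is therefore active for all sufficiently small $\theta$, and then $K>0$.

For $\theta\le1$, every active device has gain at least $\theta$ times the largest gain, which means $\xi_X\le b\xi_*$. The strong law for Poisson counts gives $\limsup K/b\le\kappa\xi_*$ almost surely. By Fatou's lemma,

$$
\liminf_{\theta\to0}\ b\,\mathsf E\!\left[\frac1K\,\middle|\,K>0\right]
\ge\liminf_{\theta\to0}\ \mathsf E\!\left[\frac bK;\,K>0\right]
\ge\mathsf E\frac1{\kappa\xi_*}=\infty. \qquad\blacksquare
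$$
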